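# Sharp Step Counts for Exact and Approximate Vector Ekeland Variational Principles in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the worst-case length of the iteration behind the vector Ekeland variational principles, for bounded functions with values in $\mathbb R^n$ and free-disposal domination sets $E$ with $E+E\subseteq E$. The main tool is a result in the geometry of numbers: if $E$ is closed, $E+E\subseteq E$ and $0\notin E$, then the largest density of a set totally ordered by $E$, when positive, is attained by a lattice. For values in a large dilate $RK$ of a convex body and $\operatorname{dist}(0,E)\ge1$, the approximate principle takes $(\gamma_n^{n/2}+o(1))\operatorname{vol}(RK)$ steps in the worst case, where $\gamma_n$ is Hermite's constant. For the exact principle with $n\ge2$, a unit direction $q$ and $\operatorname{dist}(-q,E)\ge1$, the worst-case number of steps of length at least one obeys the same law with the constant $\gamma_{n-1}^{(n-1)/2}$.

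**KEYWORDS**

Ekeland variational principle; improvement set; Picard sequence; lattice packing; Hermite's constant

**AMS CLASSIFICATION**

49J53; 90C29; 11H31

## 1. Introduction

The Ekeland variational principle (EVP) [7] is usually proved by an iteration: the current point is replaced by one that improves it in spite of a distance penalty. The fixed point theorem of Dancs, Hegedüs and Medvegyev [6] is the abstract form of this argument. For a vector-valued function $g$ on a metric space $(X,d)$, a domination set $E$ and a direction $q$, the iteration chooses $x_{k+1}\in S_{E,q}(x_k)$, where

$$S_{E,q}(x):=\{u\in X:\ g(x)-g(u)-d(x,u)q\in E\}.$$

In [8, Theorem 4.1] Gutiérrez et al. obtained an EVP in which $E$ is an improvement set, a notion due to Chicco et al. [4]; see also [1, Theorem 3.4]. Bao et al. [2] weakened the assumptions. In [2, Corollaries 3.5 and 3.9, Theorem 4.3] the set $E$ is free-disposal and satisfies $E+E\subseteq E$, but it need not be convex or a cone. The iteration is controlled by a scalarization.

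In the approximate case those corollaries use a linear functional $\lambda$ with $\inf_E\lambda>0$. The number of steps is then at most linear in the diameter of $g(X)$. Recently, Han [9, Theorems 2 and 5] characterized this separation hypothesis in normed spaces and proved an explicit linear bound under it.

In $\mathbb R^n$ and for bounded $g$, scalarization can be avoided. If $0\notin\operatorname{cl}E$, the values $g(x_k)$ are the centres of a packing of equal balls, so the iteration stops. This elementary argument gives a bound involving the density of arbitrary sphere packings, and the values $g(x_k)$ need not lie in any lattice. We show that the true answer is nevertheless governed by lattices. Let $g$ take values in $RK$, where $K$ is a convex body and $R\to\infty$. Let $|q|=1$, $E+E\subseteq E$ and $E+\mathbb R_+q=E$.

1. If $E$ is closed and $0\notin E$, the largest possible number of steps is $(1/\Delta(E)+o(1))\operatorname{vol}(RK)$. Here $\Delta(E)$ is the least determinant of a lattice totally ordered by $E$, or $+\infty$ if there is none (Theorem 3.1).
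2. Over all such sets with $\operatorname{dist}(0,E)\ge1$, the worst case is $(\gamma_n^{n/2}+o(1))\operatorname{vol}(RK)$, and a single set attains it (Corollary 3.3). Theorem 3.2 gives the sharp constant for any norm and any closed pointed convex ordering cone.
3. In the exact principle, where $0\in E$ is allowed, we count the steps of length at least one. If $n\ge2$ and $\operatorname{dist}(-q,E)\ge1$, the sharp constant is $\gamma_{n-1}^{(n-1)/2}$ (Theorem 4.2).

These are worst cases over the admissible choices of $x_{k+1}$, which the proof of [2, Theorem 2.3] leaves free. They are not lower bounds for every conceivable algorithm.

Section 2 contains the notation and the main tool, which extracts from a dense chain a lattice of almost the same density. To our knowledge this result is new. Sections 3 and 4 apply it to the approximate and the exact principle, respectively.

## 2. Preliminaries

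We write $|\cdot|$ for the Euclidean norm of $\mathbb R^n$, $B$ for its open unit ball and $\omega_n:=\operatorname{vol}(B)$. A convex body is a compact convex set with nonempty interior. As in [2], $y\le_Ez$ means $z-y\in E$, and $E$ is free-disposal with respect to a convex cone $D$ if $E+D=E$.

A nonempty set $E\subseteq\mathbb R^n$ is *additive* if $E+E\subseteq E$. Put $\widehat E:=E\cup(-E)\cup\{0\}$. A set $P$ is an *$E$-chain* if $P-P\subseteq\widehat E$, and $N(E,K)$ denotes the supremum of the cardinalities of the $E$-chains in $K$.

If $E$ is additive and $0\notin E$, then $\le_E$ is a strict partial order. The chains with $m+1$ points are then exactly the sets $\{y_0,\dots,y_m\}$ with $y_{k-1}-y_k\in E$ for all $k$. If $E\cap\sigma B=\emptyset$, the points of a chain are at mutual distance at least $\sigma$, so

$$N(E,K)\le \operatorname{vol}\bigl(K+\tfrac\sigma2B\bigr)\big/\operatorname{vol}\bigl(\tfrac\sigma2B\bigr).\tag{1}$$

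A *lattice* is a set $\Lambda=A\mathbb Z^n$ with $A$ invertible, and $\det\Lambda:=|\det A|$. An *ordered lattice* is a lattice together with an additive set $\Lambda_>\subseteq\Lambda\setminus\{0\}$ containing exactly one of $z,-z$ for each nonzero $z\in\Lambda$. Given a linear functional $\lambda\neq0$, every lattice can be ordered so that $\lambda\ge0$ on $\Lambda_>$: use the lexicographic order in coordinates beginning with $\lambda$.

We use three classical facts (see [3]).

* **Counting.** For a lattice $\Lambda$ and a convex body $K$, both $RK$ and its interior contain $\operatorname{vol}(RK)/\det\Lambda+O(R^{n-1})$ points of $\Lambda$.
* **Minkowski's theorem.** A convex set that is symmetric about $0$ and has volume greater than $2^n\det\Lambda$ contains a nonzero point of $\Lambda$.
* **Mahler's theorem.** If lattices $\Lambda_k$ satisfy $\Lambda_k\cap B=\{0\}$ and have bounded determinants, then along a subsequence $\Lambda_k=A_k\mathbb Z^n$ with $A_k\to A$ and $A$ invertible.

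Hermite's constant $\gamma_n$ is defined by

$$\min\{\det\Lambda:\ \Lambda\cap B=\{0\}\}=\gamma_n^{-n/2}.$$

For $n=1,2,3,4,8$ one has $\gamma_n^{n/2}=1,\ 2/\sqrt3,\ \sqrt2,\ 2,\ 16$ (see [5]).

The following lemma is the familiar staircase approximation of a segment.

**Lemma 2.1.** *Let $E$ be additive, $e_1,\dots,e_p\in E$, $t_1,\dots,t_p\ge0$ and $v:=\sum_it_ie_i$. There are points*

$$y_0,\dots,y_m\in[0,1]v+\sum_{i=1}^p[-1,0]e_i,\qquad m>\sum_{i=1}^pt_i-p,$$

*with $y_l-y_j\in E$ whenever $j<l$. Consequently, $0\notin\operatorname{cl}E$ implies $0\notin\operatorname{conv}E$.*

**Proof.** Consider the $m:=\sum_i\lfloor t_i\rfloor$ numbers $k/t_i$, $1\le k\le\lfloor t_i\rfloor$, each labelled by its index $i$. List them as $\tau_1\le\dots\le\tau_m$ and put $\tau_0:=0$. Let $k_i(j)$ be the number of labels $i$ among the first $j$ terms, and set $y_j:=\sum_ik_i(j)e_i$. Then

$$k_i(j)\le\tau_jt_i\le k_i(j)+1,$$

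so $y_j\in\tau_jv+\sum_i[-1,0]e_i$. Additivity gives $y_l-y_j\in E$ for $j<l$.

Suppose that $0\in\operatorname{conv}E$. For fixed $e_i$ we can then take $v=0$ with $\sum_it_i$ arbitrarily large. If $0\notin\operatorname{cl}E$, this contradicts (1). □

The next theorem is the basic tool of the paper.

**Theorem 2.2** (Lattice extraction)**.** *Put $\alpha:=1/(20n^3)$. For every convex body $K\subseteq\mathbb R^n$ and every $\rho_0>0$ there is $R_0$ with the following property. If $R\ge R_0$, $E$ is additive, $E\cap B=\emptyset$ and*

$$\rho:=N(E,RK)/\operatorname{vol}(RK)\ge\rho_0,$$

*then there is a lattice $\Lambda$ such that*

$$\Lambda\cap R^\alpha B\subseteq\widehat E\qquad\text{and}\qquad\rho\det\Lambda\le1+R^{-\alpha}.$$

The lattice will be generated by $n$ elements of $E$. The difficulty is that additivity says nothing about their combinations with coefficients of both signs. The first proposition below gives a condition under which no such integer combination is short. The second one, which is the ratio test of the simplex method (see [10]), lowers the determinant and weakens that condition only by a constant factor.

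**Proposition 2.3.** *Put $c_n:=n+3\cdot2^n(n+2)^{n-1}/\omega_n$. Let $E$ be additive with $E\cap B=\emptyset$, and let $r\ge1$. Suppose that $e_1,\dots,e_n\in E$ and $v=\sum_it_ie_i$, with $t_i\ge0$, satisfy*

$$|e_1|,\dots,|e_n|,|v|\le\ell,\qquad\sum_it_i\ge c_nr\ell^{n-1}.$$

*Then $e_1,\dots,e_n$ is a basis of $\mathbb R^n$, and the lattice $\Lambda$ it generates satisfies $\Lambda\cap rB\subseteq\widehat E$.*

**Proof.** Note that $\ell\ge1$. Consider the symmetric compact convex set

$$Z:=[-\tfrac12,\tfrac12]v+\sum_i[-\tfrac12,\tfrac12]e_i,$$

whose points have norm at most $(n+1)\ell/2$. By Lemma 2.1 and a translation, $Z$ contains more than $(c_n-n)r\ell^{n-1}$ points at mutual distance at least $1$.

We claim that $rB\subseteq Z$. Otherwise, by separation and symmetry, there is a unit vector $u$ with $|\langle u,\cdot\rangle|\le r$ on $Z$. The disjoint open balls of radius $1/2$ around our points then lie in a box with one side $3r$ and $n-1$ sides $(n+2)\ell$. Comparing volumes, there are at most $(c_n-n)r\ell^{n-1}$ of them, a contradiction.

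Since $Z$ lies in the span of the $e_i$, they form a basis. Let $z=\sum_ik_ie_i\in rB$ with integers $k_i$. As $z\in Z$, we have

$$k_i=\beta_i+\tau t_i,\qquad|\beta_i|\le\tfrac12,$$

for a single real number $\tau$. If $\tau\ge0$, every $k_i$ is at least $-1/2$ and hence nonnegative. If $\tau\le0$, every $k_i$ is nonpositive. In both cases $z\in\widehat E$. □

**Proposition 2.4.** *Let $E$ be additive with $0\notin\operatorname{cl}E$. Let $e_1,\dots,e_n\in E$ be a basis and $v=\sum_it_ie_i$ with $t_i\ge0$. Suppose that $e=\sum_is_ie_i\in E$ and $|s_i|\le\theta\le1$ for all $i$. Then replacing a suitable $e_j$ by $e$ gives a basis such that*

* *(a) the absolute value of the determinant is multiplied by at most $\theta$;*
* *(b) the largest norm of a basis vector is multiplied by at most $n$;*
* *(c) the new coordinates of $v$ are nonnegative and have sum at least $\frac1n\sum_it_i$.*

**Proof.** Some $s_i$ is positive, because $0\notin\operatorname{conv}E$. Among the indices with $s_i>0$, choose $j$ minimizing $t_i/s_i$. The determinant is multiplied by $s_j\in(0,\theta]$, which proves (a). Assertion (b) follows from the triangle inequality.

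The new coordinates of $v$ are $t_j'=t_j/s_j$ and $t_i'=t_i-t_j's_i$ for $i\ne j$. They are nonnegative by the choice of $j$, and

$$\sum_it_i=\sum_{i\ne j}t_i'+t_j'\sum_is_i\le n\sum_it_i'.\qquad\square$$

**Proof of Theorem 2.2.** Throughout, $R$ is large in terms of $n$, $K$ and $\rho_0$ only. Let $P\subseteq RK$ be a chain with $N(E,RK)$ points, and put

$$\rho':=\#P/\operatorname{vol}(RK+R^{1/2}B).$$

If $K$ contains a ball of radius $a$, then $RK+R^{1/2}B$ lies in a translate of $(R+R^{1/2}/a)K$. Together with (1), this gives

$$\rho\le\bigl(1+O(R^{-1/2})\bigr)\rho',\qquad\rho_0/2\le\rho'\le2^n/\omega_n.\tag{2}$$

We shall use Blichfeldt's averaging argument. For measurable $Q\subseteq R^{1/2}B$, the function $x\mapsto\#(P\cap(x+Q))$ has integral $\#P\operatorname{vol}(Q)$ and vanishes outside $RK+R^{1/2}B$. Hence

$$\text{some translate of }Q\text{ contains at least }\rho'\operatorname{vol}(Q)\text{ points of }P.\tag{3}$$

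*Step 1: the initial vectors.* Put $s:=R^{1/4}$ and $\kappa:=2^{-n-2}\omega_n\rho_0$. By (3) with $Q=\frac s2B$, there is a subchain $y_0,\dots,y_m$ of diameter at most $s$, with $m\ge\kappa s^n$ and $u_j:=y_{j-1}-y_j\in E$. Let $v:=y_0-y_m=\sum_ju_j$, so that $|v|\le s$.

The polytope $T:=\operatorname{conv}\{u_1,\dots,u_m\}$ contains $v/m$, and it does not contain $0$ by Lemma 2.1. Let $\tau\in(0,1/m]$ be the least positive number with $\tau v\in T$. Then $\tau v$ is not interior to $T$, so it lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, it is a convex combination of $n$ of the $u_j$, possibly repeated. Calling them $e_1,\dots,e_n$, we obtain the case $k=0$ of

$$e_i\in E,\quad|e_i|\le n^ks,\quad v=\sum_it_ie_i,\quad t_i\ge0,\quad\sum_it_i\ge n^{-k}\kappa s^n.\tag{4}$$

*Step 2: the role of (4).* Put $k_1:=\lfloor(\log R)/(8n^2)\rfloor$, so that $n^{nk_1}\le R^{1/8}$. Suppose that (4) holds for some $k\le k_1$. Proposition 2.3 applies with $\ell=n^ks$ and $r=R^{1/16}$, since its last hypothesis follows from

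$$\kappa s=\kappa R^{1/4}\ge c_nR^{3/16}\ge c_nr\,n^{nk}.$$

Thus the $e_i$ generate a lattice $\Lambda_k$ with $\Lambda_k\cap R^\alpha B\subseteq\widehat E$. Put $p_k:=\rho'\det\Lambda_k$.

*Step 3: lowering the determinant.* If $p_k\le1$ or $k=k_1$, we stop. Otherwise let

$$\theta:=p_k^{-1/(2n)}<1,\qquad Q:=\sum_i[0,\theta]e_i.$$

The points of $Q$ have norm at most $nR^{3/8}<R^{1/2}$, and $\rho'\operatorname{vol}(Q)=p_k^{1/2}>1$. By (3), some translate of $Q$ contains two points of $P$. One of their two differences lies in $E$, and its coordinates in the basis $(e_i)$ lie in $[-\theta,\theta]$. Proposition 2.4 gives a basis satisfying (4) with $k+1$ in place of $k$, and

$$\log p_{k+1}\le\Bigl(1-\frac1{2n}\Bigr)\log p_k.$$

*Step 4: conclusion.* Let $\Lambda:=\Lambda_k$ be the last lattice constructed. By (2) and Hadamard's inequality, $p_0\le2^ns^n/\omega_n$. Therefore either $p_k\le1$, or $k=k_1$ and

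$$\log p_k\le \exp\Bigl(-\frac{k_1}{2n}\Bigr)\log p_0=O\bigl(R^{-1/(16n^3)}\log R\bigr).$$

In both cases (2) gives $\rho\det\Lambda\le1+R^{-\alpha}$ for large $R$. □

**Corollary 2.5.** *Let $\sigma>0$, let $E_k$ be additive sets disjoint from $\sigma B$, and let $K$ be a convex body. Suppose that $R_k\to\infty$ and $N(E_k,R_kK)/\operatorname{vol}(R_kK)\to\rho>0$. Then there is an ordered lattice $\Lambda$ with $\det\Lambda\le1/\rho$ such that, along a subsequence,*

$$\operatorname{dist}(z,E_k)\to0,\qquad\forall z\in\Lambda_>.$$

**Proof.** By scaling we may assume $\sigma=1$. For large $k$, Theorem 2.2 gives lattices with $\Lambda_k\cap R_k^\alpha B\subseteq\widehat{E_k}$ and $\limsup\det\Lambda_k\le1/\rho$. In particular $\Lambda_k\cap B=\{0\}$. By Mahler's theorem we may assume $\Lambda_k=A_k\mathbb Z^n$ with $A_k\to A$ invertible. Put $\Lambda:=A\mathbb Z^n$.

For each nonzero $w\in\mathbb Z^n$ and all large $k$, exactly one of $\pm A_kw$ belongs to $E_k$. After a diagonal extraction, this sign is eventually constant for every $w$. The set

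$$\Lambda_>:=\{Aw:\ w\in\mathbb Z^n,\ A_kw\in E_k\text{ for all large }k\}$$

is additive and has the required properties. □

For $E\subseteq\mathbb R^n$ define

$$\Delta(E):=\inf\{\det\Lambda:\ \Lambda\text{ is a lattice},\ \Lambda\subseteq\widehat E\},$$

with $\inf\emptyset=+\infty$ and $1/\infty=0$.

**Corollary 2.6** (No chain is denser than the best lattice)**.** *Let $E$ be closed and additive with $0\notin E$. For every convex body $K$,*

$$\lim_{R\to\infty}\frac{N(E,RK)}{\operatorname{vol}(RK)}=\frac1{\Delta(E)}.$$

*The infimum $\Delta(E)$ is attained when it is finite.*

**Proof.** Every lattice in $\widehat E$ is a chain, so the lower limit is at least $1/\Delta(E)$. The upper limit $\rho$ is finite by (1), and there is nothing more to prove if $\rho=0$. If $\rho>0$, apply Corollary 2.5 with $E_k=E$. As $E$ is closed, we obtain a lattice $\Lambda\subseteq\widehat E$ with $\rho\le1/\det\Lambda\le1/\Delta(E)$. □

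**Example 2.7.** A chain of maximal density need not lie in a lattice. Let

$$E:=(\{1,2,\dots\}\times\{0\})\cup(\mathbb R\times[1,\infty)).$$

This set is closed and additive. It misses $(-1,1)^2$ and $\mathbb Z^2\subseteq\widehat E$, so $\Delta(E)=1$. For arbitrary real shifts $a_j$, the set $\{(i+a_j,j):i,j\in\mathbb Z\}$ is a chain of density $1$.

Additivity cannot be dropped from Corollary 2.6. Let $E\subseteq\mathbb R$ consist of the positive integers not congruent to $2$ modulo $4$. Then $\Delta(E)=4$, while $4\mathbb Z+\{0,1\}$ is a chain of density $1/2$.

## 3. Approximate Ekeland variational principles

Fix a unit vector $q\in\mathbb R^n$. A *run with $m$ steps* is a finite sequence $x_0,\dots,x_m$ with $x_{k+1}\in S_{E,q}(x_k)$. If $E$ is additive and $E+\mathbb R_+q=E$, the triangle inequality gives

$$u\in S_{E,q}(x)\ \Longrightarrow\ S_{E,q}(u)\subseteq S_{E,q}(x)\tag{5}$$

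(see [2, Proposition 4.4]).

Let $M(E,K)$ be the supremum of the numbers of steps of all runs, over all metric spaces $X$ and all functions $g:X\to K$. Scaling $g$ and $d$ shows that $M(\delta E,K)=M(E,\delta^{-1}K)$. So the results below also describe a fixed range and a precision $\delta=1/R$ tending to zero.

**Theorem 3.1** (Approximate EVP with its step count)**.** *Let $E\subseteq\mathbb R^n$ be additive, with $E+\mathbb R_+q=E$ and $0\notin\operatorname{cl}E$. Let $K$ be a convex body.*

*(i) We have $N(E,\operatorname{int}K)-1\le M(E,K)\le N(E,K)-1<\infty$.*

*(ii) Let $(X,d)$ be a metric space, $g:X\to K$ and $x_0\in X$. Every run from $x_0$, continued as long as possible, ends at a point $\bar x$ such that*

* *(a) $g(\bar x)+d(x_0,\bar x)q\le_Eg(x_0)$ or $\bar x=x_0$,*
* *(b) $g(x)+d(\bar x,x)q\not\le_Eg(\bar x)$ for all $x\in X$.*

*(iii) If $E$ is closed, then $M(E,RK)/\operatorname{vol}(RK)\to1/\Delta(E)$ as $R\to\infty$.*

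**Proof.** Along a run, $g(x_k)-g(x_{k+1})\in E+\mathbb R_+q=E$. The values therefore form a chain, and the upper bound in (i) follows. It is finite by (1).

Conversely, let $y_0,\dots,y_m\in\operatorname{int}K$ satisfy $y_{k-1}-y_k\in E$. Put $X:=\{0,\dots,m\}$, $d(j,k):=\varepsilon|j-k|$ and $g(k):=y_k-k\varepsilon q$. For small $\varepsilon>0$ we have $g(X)\subseteq K$, and $0,1,\dots,m$ is a run. This proves (i).

By (i), the iteration stops at a point with $S_{E,q}(\bar x)=\emptyset$. This is (b), and (a) follows from (5).

In (iii), the upper estimate follows from (i) and Corollary 2.6. For the lower one, apply (i) to the chains $\Lambda\cap\operatorname{int}(RK)$, where $\Lambda\subseteq\widehat E$ is a lattice. □

We now let the domination set vary. Let $D$ be a closed pointed convex cone containing $q$, and let $U$ be a bounded open neighbourhood of $0$, for instance the open unit ball of a norm. Denote by $\mathcal E(U,D)$ the family of additive sets $E$ with $E+D=E$ and $E\cap U=\emptyset$. Put

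$$\Delta(U,D):=\inf\{\det\Lambda:\ \Lambda\text{ is an ordered lattice},\ \Lambda_>\cap(U-D)=\emptyset\}.$$

**Theorem 3.2** (The worst domination set)**.** *For $U$ and $D$ as above, $0<\Delta(U,D)<\infty$. For every convex body $K$,*

$$\lim_{R\to\infty}\ \sup_{E\in\mathcal E(U,D)}\frac{M(E,RK)}{\operatorname{vol}(RK)}=\frac1{\Delta(U,D)}.$$

*The same limit is obtained with a single closed set $E\in\mathcal E(U,D)$, independent of $R$ and $K$.*

**Proof.** Call an ordered lattice admissible if $\Lambda_>\cap(U-D)=\emptyset$. Choose $\sigma>0$ with $\sigma B\subseteq U$. An admissible lattice meets $\sigma B$ only at $0$, so $\Delta(U,D)>0$.

Since $D$ is closed and pointed, there is a linear functional with $\lambda(y)\ge|y|$ on $D$. The set $(U-D)\cap\{\lambda\ge0\}$ is then bounded. Hence a large dilate of $\mathbb Z^n$, ordered so that $\lambda\ge0$ on its positive part, is admissible. Thus $\Delta(U,D)<\infty$.

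For admissible $\Lambda$, the set $E_\Lambda:=\operatorname{cl}(\Lambda_>+D)$ belongs to $\mathcal E(U,D)$, and $\Lambda$ is an $E_\Lambda$-chain. Theorem 3.1(iii) gives

$$\lim_{R\to\infty}M(E_\Lambda,RK)/\operatorname{vol}(RK)\ge1/\det\Lambda.\tag{6}$$

Let $\rho$ be the upper limit of $\sup_{E\in\mathcal E(U,D)}N(E,RK)/\operatorname{vol}(RK)$. It is finite by (1), and $\rho\ge1/\Delta(U,D)$ by (6). Choose $E_k\in\mathcal E(U,D)$ and $R_k\to\infty$ realizing $\rho$, and let $\Lambda$ be given by Corollary 2.5.

Each $E_k$ misses the open set $U-D$, because $E_k+D=E_k$ misses $U$. So $\Lambda$ is admissible, and

$$\Delta(U,D)\le\det\Lambda\le1/\rho\le\Delta(U,D).$$

Both assertions now follow from (6) for this lattice and from $M\le N$. □

For example, take the Pareto cone $D=\mathbb R^n_+$ and $U=(-1,1)^n$. Then $\Delta(U,D)=1$. Indeed, Minkowski's theorem gives $\Delta(U,D)\ge1$, and $\mathbb Z^n$ is admissible when ordered starting with $\lambda(y)=\sum_iy_i$. In the Euclidean case with $D=\mathbb R_+q$ we also obtain an error term.

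**Corollary 3.3.** *For every convex body $K\subseteq\mathbb R^n$, with $\alpha=1/(20n^3)$,*

$$\sup_{E\in\mathcal E(B,\mathbb R_+q)}M(E,RK)=\gamma_n^{n/2}\operatorname{vol}(K)R^n+O(R^{n-\alpha}).$$

*The same formula holds for a single closed set in this family.*

**Proof.** Apply Theorem 2.2 with $\rho_0=\gamma_n^{n/2}$. If $\rho\ge\rho_0$, the lattice it provides meets $B$ only at $0$, so its determinant is at least $\gamma_n^{-n/2}$. Thus in every case $\rho\le(1+R^{-\alpha})\gamma_n^{n/2}$, which gives the upper bound.

For the lower bound, take $\Lambda$ with $\Lambda\cap B=\{0\}$ and $\det\Lambda=\gamma_n^{-n/2}$. Order it so that $\langle q,\cdot\rangle\ge0$ on $\Lambda_>$. Then $|z+tq|\ge|z|\ge1$ for $z\in\Lambda_>$ and $t\ge0$. Hence $E:=\operatorname{cl}(\Lambda_>+\mathbb R_+q)$ belongs to the family, and Theorem 3.1(i) gives

$$M(E,RK)\ge\#(\Lambda\cap\operatorname{int}(RK))-1=\gamma_n^{n/2}\operatorname{vol}(RK)+O(R^{n-1}).\qquad\square$$

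**Remark 1.** 1. For $E$ as in Theorem 3.1, the separation hypothesis of [2, Corollary 3.9] and [9, Theorem 5] holds exactly when $M(E,RK)=O(R)$. If $\inf_E\lambda>0$, the linear bound is immediate. If there is no such $\lambda$, then for each $\varepsilon>0$ some convex combination of elements of $E$ has norm at most $\varepsilon$. Suppose that $K$ contains a ball of radius $2a$, and apply Lemma 2.1 with the weights multiplied by $aR/\varepsilon$. This gives $\liminf_{R\to\infty}M(E,RK)/R\ge a/\varepsilon$.

2. The suprema in Theorem 3.2 and Corollary 3.3 do not change if only sets satisfying that hypothesis are allowed. Given a run for $E$, put

$$u_k:=g(x_k)-g(x_{k+1})-d(x_k,x_{k+1})q.$$

Let $E'\subseteq E$ be the sum of $D$ and the additive set generated by the $u_k$. Then $E'\in\mathcal E(U,D)$, and the same sequence is a run for $E'$. By Lemma 2.1, the closed convex set $\operatorname{conv}\{u_k\}+D$ does not contain $0$. A functional strictly separating it from $0$ has positive infimum on $E'$. So Corollary 3.3 also gives the best bound independent of $E$ within the setting of [2, Corollary 3.9].

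3. The lower bounds constrain nonlinear scalarizations too. Suppose that $\xi:\mathbb R^n\to\mathbb R$ satisfies $\xi(y+e)\ge\xi(y)+\tau$ for all $y$ and all $e\in E$, with $\tau>0$. Its oscillation on $RK$ is then at least $\tau(N(E,RK)-1)$. For the extremal set of Corollary 3.3 this has order $R^n$, so for $n\ge2$ no such $\xi$ is Lipschitz.

## 4. Exact Ekeland variational principles

In the exact principle $E$ may contain $0$, and the iteration may be infinite. What is needed is that its steps tend to zero, which is condition (B2) of [2, Theorem 2.6]. To quantify this, let $J(E,t,K)$ be the supremum of the numbers of indices $k$ with $d(x_k,x_{k+1})\ge t$. It is taken over all complete metric spaces $X$, all $g:X\to K$ and all runs.

If $E$ is additive and $E+\mathbb R_+q=E$, then $\operatorname{cl}E$ has the same two properties. Hence $-tq\in\operatorname{cl}E$ holds either for every $t>0$ or for none.

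**Theorem 4.1** (Exact EVP with its count of long steps)**.** *Let $E\subseteq\mathbb R^n$ be additive, with $E+\mathbb R_+q=E$ and $-q\notin\operatorname{cl}E$. Let $K$ be a convex body.*

*(i) For every $t>0$, the set $E+tq$ is additive and $J(E,t,K)=N(E+tq,K)-1<\infty$.*

*(ii) Let $(X,d)$ be complete, $g:X\to K$ and $x_0\in X$. Assume the closedness condition of [2, Theorem 4.3]: whenever a sequence starting at $x_0$ satisfies $x_{k+1}\in S_{E,q}(x_k)\setminus\{x_k\}$ for all $k$ and converges to $x$, one has $S_{E,q}(x)\subseteq\operatorname{cl}S_{E,q}(x_k)$ for all $k$. Then there is $\bar x\in X$ such that*

* *(a) $\bar x\in\operatorname{cl}S_{E,q}(x_0)$ or $\bar x=x_0$,*
* *(b) $g(x)+d(\bar x,x)q\not\le_Eg(\bar x)$ for all $x\ne\bar x$.*

**Proof.** We have $E+E+2tq\subseteq E+tq$ and $0\notin\operatorname{cl}(E+tq)$, so $N(E+tq,K)$ is finite by (1).

Let $k_1<\dots<k_m$ index the steps of length at least $t$ in a run, and put $k_{m+1}:=k_m+1$. Adding the defining inclusions gives $g(x_{k_i})-g(x_{k_{i+1}})\in E+tq$. Hence $m+1\le N(E+tq,K)$. Conversely, an $(E+tq)$-chain $y_0,\dots,y_m$, listed in decreasing order, gives a run on $X=\{0,\dots,m\}$ with $d(j,k)=t|j-k|$ and $g(k)=y_k$. This proves (i).

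For (ii) we follow the argument of [6] and [2, Theorem 2.6]. As long as $S_{E,q}(x_k)\not\subseteq\{x_k\}$, put $r_k:=\sup\{d(x_k,u):u\in S_{E,q}(x_k)\}$ and choose $x_{k+1}\in S_{E,q}(x_k)$ with $d(x_k,x_{k+1})\ge\frac12\min\{1,r_k\}$.

If the process stops, its last point works, by (5). Otherwise (i) forces $r_k\to0$. By (5), the sequence is Cauchy and its limit $\bar x$ lies in $\operatorname{cl}S_{E,q}(x_0)$. By the closedness condition, each point of $S_{E,q}(\bar x)$ is within $r_k$ of $x_k$ for all $k$, and so equals $\bar x$. □

Corollary 3.3, applied to a dilate of $E+tq$, bounds $J$ in terms of $\gamma_n$. The sharp constant belongs to one dimension less. For $0<\sigma\le t$, let $\mathcal F(t,\sigma)$ be the family of additive sets $E$ with $E+\mathbb R_+q=E$ and $\operatorname{dist}(-tq,E)\ge\sigma$. The restriction $\sigma\le t$ is automatic when $0\in E$.

**Theorem 4.2.** *Let $n\ge2$ and $0<\sigma\le t$. For every convex body $K\subseteq\mathbb R^n$,*

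$$\lim_{R\to\infty}\ \sup_{E\in\mathcal F(t,\sigma)}\frac{J(E,t,RK)}{\operatorname{vol}(RK)}=\frac{\gamma_{n-1}^{(n-1)/2}}{t\,\sigma^{n-1}}.$$

*The same limit is obtained with a single closed set $E\in\mathcal F(t,\sigma)$ containing $0$.*

The reason is that the lattices produced by Corollary 2.5 now have a special form. Let $\pi$ be the orthogonal projection onto $q^\perp$.

**Proposition 4.3.** *Let $n\ge2$ and $E_k\in\mathcal F(t,\sigma)$. Let $\Lambda$ be an ordered lattice with $\operatorname{dist}(z,E_k+tq)\to0$ for all $z\in\Lambda_>$. Then there is $s\ge t$ such that*

$$\{z\in\Lambda:\ |\pi z|<\sigma\}=\mathbb Z\,sq.$$

**Proof.** Let $z=z_1+\dots+z_m$ with $z_i\in\Lambda_>$, and choose $e_{i,k}\in E_k$ with $e_{i,k}+tq\to z_i$. For each real $b\le(m-1)t$, the point $\sum_ie_{i,k}+(mt-b)q$ belongs to $E_k+tq$ and so has norm at least $\sigma$. In the limit, $|z-bq|\ge\sigma$. Since $\pi z=z-\langle z,q\rangle q$, we obtain

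$$|\pi z|<\sigma\ \Longrightarrow\ \langle z,q\rangle>(m-1)t.\tag{7}$$

Order $\Lambda$ totally by writing $y<z$ when $z-y\in\Lambda_>$. Let $z>0$ satisfy $|\pi z|<\sigma$. Any $m-1$ distinct elements strictly between $0$ and $z$ split $z$ into $m$ positive summands. By (7), there are only finitely many such elements.

It follows that $\Lambda_>$ has a least element $w$, and that there is a largest integer $j\ge1$ with $jw\le z$. Then $0\le z-jw<w$, which forces $z=jw$.

By Minkowski's theorem, for every $\varepsilon\in(0,\sigma]$ the cylinder $\{y:|\pi y|<\varepsilon\}$ contains a point of $\Lambda_>$. Hence $w$ exists and $|\pi w|<\varepsilon$ for all such $\varepsilon$. So $w=sq$ for some real $s$. Finally, (7) applied to $mw$ gives $ms>(m-1)t$ for every $m$, and therefore $s\ge t$. □

**Proof of Theorem 4.2.** Choose a lattice $\Gamma$ in $q^\perp$ with minimum distance $\sigma$ and determinant $\sigma^{n-1}\gamma_{n-1}^{-(n-1)/2}$, and order it. The set

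$$E:=\mathbb R_+q\ \cup\ (\Gamma_>+\mathbb Rq)$$

is closed and additive, contains $0$, and satisfies $E+\mathbb R_+q=E$. Moreover, $\operatorname{dist}(-tq,E)=\min\{t,\sigma\}=\sigma$. The lattice $\Gamma+\mathbb Z\,tq$ is an $(E+tq)$-chain with determinant $t\det\Gamma$. Counting its points and using Theorem 4.1(i), we obtain the lower bound with this single set.

Let $\rho$ be the upper limit of the suprema in the statement. It is positive by the above and finite by (1). Choose $E_k\in\mathcal F(t,\sigma)$ and $R_k\to\infty$ realizing it. By Theorem 4.1(i), Corollary 2.5 applies to the sets $E_k+tq$. It gives an ordered lattice with $\det\Lambda\le1/\rho$ that satisfies the hypothesis of Proposition 4.3.

Thus $\Lambda\cap\mathbb Rq=\mathbb Z\,sq$ with $s\ge t$, and $\pi\Lambda$ is a lattice in $q^\perp$ with minimum distance at least $\sigma$. Consequently

$$1/\rho\ge\det\Lambda=s\det(\pi\Lambda)\ge t\,\sigma^{n-1}\gamma_{n-1}^{-(n-1)/2}.\qquad\square$$

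**Remark 2.** 1. The runs giving the lower bound live on finite metric spaces. There the closedness condition holds automatically and $g$ is continuous, so no semicontinuity assumption can lower the constant.

2. The hypothesis $-q\notin\operatorname{cl}E$ cannot be removed from Theorem 4.1. If it fails, choose $e_k\in E$ with $|e_k+q|\le2^{-k}$. Let $X=\mathbb N$ with its usual distance, and put $g(k):=\sum_{j\ge k}(e_j+q)$. Then $g$ is bounded and the closedness condition holds, but $k+1\in S_{E,q}(k)$ for every $k$.

## 5. Conclusions

For bounded functions with values in $\mathbb R^n$ and additive free-disposal domination sets, the scalarization hypotheses in the metric EVPs of [2] can be replaced by $0\notin\operatorname{cl}E$ in the approximate case and by $-q\notin\operatorname{cl}E$ in the exact case. The worst-case number of steps, or of long steps, then grows like the volume of the range instead of its diameter. With the Euclidean normalizations used above, the optimal constants are $\gamma_n^{n/2}$ and, for $n\ge2$, $\gamma_{n-1}^{(n-1)/2}$. Both follow from the fact that a dense chain of an additive set bounded away from the origin yields a lattice of almost the same density. We have not tried to optimize the exponent $\alpha$, and we do not know whether the error in Corollary 3.3 is $O(R^{n-1})$.
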